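# THE ERROR EXPONENT OF CLASSIFICATION FROM GAUSSIAN PROJECTIONS FOR AN ARBITRARY FINITE SIGNAL SET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Compressive classification is the task of deciding which of $m$ known signals in $\mathbb R^n$ is present from $k$ noisy random projections. For every finite set of unit-norm signals of known amplitude, we determine the optimal error probability to within a factor $\exp(Ck^{3/4})$. The error is averaged over Gaussian projections, Gaussian noise and the true signal, and $C$ depends only on the signal-to-noise ratio (SNR). The answer is expressed through the matched filter. The projections perform like a white-noise observation of the whole signal at a reduced SNR, aided by a random checksum, at the least favorable trade-off between the two. For equiprobable signals, as $k\to\infty$ and $k/n\to0$, we also show that no nonadaptive linear sampler of the same average energy has a better exponent on the worst rotation of the set. A single-letter exponent for random binary signal sets follows from the general formula.

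## 1. INTRODUCTION AND MOTIVATION

Compressive Sampling (CS) records a signal through its inner products with random vectors. Because these vectors are chosen without reference to the signal, the samples can be taken before it is known what will be asked of them. Haupt, Castro, Nowak, Fudge and Yeh [1] used this universality for classification, where a list of candidate signals arrives after the samples do. They proved that the error probability decays exponentially in the number of projections, with a bound that involves the size of the list and its minimum distance.

Their simulations found the bound closer to the truth for sinusoids than for chirps, whose geometry is poorly summarized by one distance. This leaves two questions. What is the true exponent for a *given* signal set, and how is it related to the performance of the matched filter on that set? Could another sampler, equally ignorant of the candidates, do better? This paper answers the first question at any fixed SNR, and the second for nonadaptive samplers with $k\ll n$.

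Later work has given union bounds for compressive classifiers [2], low-noise measurement thresholds for Gaussian mixtures [3], noiseless separation of convex classes [4], and Gallager-type bounds for support recovery [5]. Exponents have been computed for Gaussian random signal sets [6, 7], building on the theory of random codes [8, 9]. A separate line of work concerns signals with independent entries. There the replica formula [10], proved in [11, 12], expresses the mutual information of random projections through that of a white-noise channel, and Reeves [13] proposed a broader calculus of this kind. These formulas are the closest relatives of ours, but they describe typical behavior and do not determine the probability of rare errors. We know of no earlier matching bounds on the error exponent of an arbitrary, exponentially large signal set.

Matrices and signal vectors are written in bold face, $\|\cdot\|$ is the Euclidean or operator norm, and logarithms are natural. The standard normal density, in any dimension, is $\varphi$. The entries of a nonnegative vector $p$ in decreasing order are $p_{(1)}\ge p_{(2)}\ge\cdots$, padded with zeros. The positive constants $c,C$ may change from line to line and depend only on an upper bound for the SNR.

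Section 2 describes the model and the known bound. Section 3 states the main results, and Section 4 evaluates them in examples. Section 5 concludes, and the proofs are in Sections 6 and 7.

## 2. COMPRESSIVE CLASSIFICATION BACKGROUND

Let $\mathcal F=\{\boldsymbol f_1,\dots,\boldsymbol f_m\}$, $m\ge2$, be a list of unit vectors in $\mathbb R^n$. The true index $T$ is drawn from a prior $\pi$, and we observe

$$\boldsymbol y=\alpha\boldsymbol A\boldsymbol f_T+\boldsymbol w. \tag{1}$$

Here $\boldsymbol A$ is $k\times n$ with i.i.d. $\mathcal N(0,1/n)$ entries, $\boldsymbol w\sim\mathcal N(0,\sigma^2\boldsymbol I)$, and $T,\boldsymbol A,\boldsymbol w$ are independent. The amplitude $\alpha$ is known, and the SNR is $S=\alpha^2/(n\sigma^2)$.

Let $P_k$ be the smallest error probability of a classifier that sees $(\boldsymbol y,\boldsymbol A)$. For a uniform prior it is attained by least squares, and [1] shows that

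$$P_k\le(m-1)\left(1+Sd_{min}/4\right)^{-k/2},\qquad d_{min}=\min_{i\ne l}\|\boldsymbol f_i-\boldsymbol f_l\|^2. \tag{2}$$

We will compare (1) with the *white-noise observation of gain $s$*,

$$\boldsymbol z=\sqrt{sS}\,\boldsymbol f_T+\boldsymbol\xi,\qquad\boldsymbol\xi\sim\mathcal N(0,\boldsymbol I_n).$$

Conventional sampling of all $n$ coordinates has gain $n$. Rank the candidates by their posterior probability given $\boldsymbol z$, breaking ties at random, and let $N_s$ be the number ranked ahead of the true one. For a uniform prior this is the ranking by matched filter output $\langle\boldsymbol z,\boldsymbol f_i\rangle$, and the matched filter errs when $N_s\ge1$.

The link between the two observations is the chi-square rate function

$$J(\eta)=\tfrac12(\eta-1-\log\eta),\qquad\text{for which}\quad\min_{\eta>0}\left\{\tfrac12\eta x+J(\eta)\right\}=\tfrac12\log(1+x),\quad x\ge0. \tag{3}$$

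## 3. MAIN RESULTS

Suppose that the matched filter is also given a random checksum of the true index, which each wrong candidate passes independently with probability $\theta$. Its error probability becomes $\mathbb E[1-(1-\theta)^{N_s}]$, which is within a factor of two of $\mathbb E\min\{1,\theta N_s\}$. We pair the gain $s\le k$ with a checksum of $kJ(s/k)$ nats and take the worst case:

$$M_k=\max_{s\in\{1,\dots,k\}}\ \mathbb E\min\left\{1,\ e^{-kJ(s/k)}N_s\right\}. \tag{4}$$

No random matrix appears in this quantity.

**Theorem 1** *There is a constant $C$, depending only on an upper bound for $S$, such that for all $k\ge C$, all $n$ and $m$, every list $\mathcal F$ of unit vectors and every prior $\pi$,*

$$e^{-Ck^{3/4}}M_k\ \le\ P_k\ \le\ e^{Ck^{3/4}}M_k.$$

No separation, sparsity or symmetry of $\mathcal F$ is assumed. To interpret the formula, note that $e^{-kJ(\eta)}$ is, to exponential order, the probability that a given projected squared distance falls below $\eta\le1$ times its mean. These events can be strongly dependent across candidates. In (4) they are replaced by independent thinning, and all of the geometry enters through $N_s$.

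The second result shows that (4) is also the limit of universal sampling. A *sampler* is a random or deterministic $k\times n$ matrix $\boldsymbol B$ with $\mathbb E\|\boldsymbol B\|_F^2\le k$, independent of $T$ and $\boldsymbol w$, used in place of $\boldsymbol A$ in (1). Its designer may know all distances within $\mathcal F$, but not the orientation of $\mathcal F$ in $\mathbb R^n$. The classifier learns the orientation afterwards. Writing $P(\boldsymbol B;\mathcal F)$ for the optimal error probability averaged over $\boldsymbol B$, define

$$P_k^*=\inf_{\text{samplers}}\ \sup_{\boldsymbol O\text{ orthogonal}}P(\boldsymbol B;\boldsymbol O\mathcal F).$$

**Theorem 2** *Let the prior be uniform. For every $S$ and $\epsilon>0$ there is $K_0$ such that, whenever $k\ge K_0$ and $n\ge K_0k$, every list $\mathcal F$ of unit vectors satisfies*

$$e^{-\epsilon k}M_k\le P_k^*\le e^{\epsilon k}M_k.$$

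Thus, when $k\ll n$, the Gaussian sampler has the optimal exponent for every geometry at once. A restriction on $k/n$ is necessary. For $m=2$ and $k=n$, the identity matrix has exponent $Sd_{min}/8$, while Gaussian projections have $\frac12\log(1+Sd_{min}/4)$.

## 4. EXAMPLES

The prior is uniform in this section. We first check (4) against two known cases. If $\log m=o(k)$, the expectation in (4) at $s=k\eta$ is $\exp\{-k[J(\eta)+\eta Sd_{min}/8]+o(k)\}$. By (3), Theorem 1 then returns the exponent in (2).

For $m=e^{kR}$ orthogonal signals, the classical white-noise exponent [8] turns (4) into the exponent

$$\min_{0<\eta\le1}\max_{0\le\rho\le1}\ \rho\left\{\frac{\eta S}{2(1+\rho)}+J(\eta)-R\right\}=\max_{0\le\rho\le1}\left\{\frac\rho2\log\Big(1+\frac S{1+\rho}\Big)-\rho R\right\}.$$

This is the exponent of an i.i.d. Gaussian codebook, as it must be, since the projected signals form one. The bound (2) is the term $\rho=1$.

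Now take exponentially many binary signals with $n$ proportional to $k$. The projected signals are then dependent, because they share one matrix. Let

$$E_0(\rho,\gamma)=\frac\gamma2-\log\mathbb E\cosh^{1+\rho}\Big(\frac{\sqrt\gamma\,\zeta}{1+\rho}\Big),\qquad\zeta\sim\mathcal N(0,1),$$

be Gallager's function for a scalar binary input at SNR $\gamma$.

**Corollary 1** *Fix $R,\delta,S>0$, and let $k=\delta n$. Let $\mathcal F$ consist of $\lceil e^{nR}\rceil$ independent uniform vectors in $\{\pm n^{-1/2}\}^n$. Then*

$$\lim_{n\to\infty}-\frac1n\log\mathbb E_{\mathcal F}P_k=\min_{0<\eta\le1}\ \max_{0\le\rho\le1}\ \big\{E_0(\rho,\delta\eta S)+\rho\delta J(\eta)-\rho R\big\}.$$

*Proof.* Put $\theta=e^{-kJ(\eta)}$, $R'=R-\delta J(\eta)$ and $E_0=E_0(\rho,\delta\eta S)$. Gallager's argument [8], starting from $\min\{1,x\}\le x^\rho$, gives $\mathbb E\min\{1,\theta N_{k\eta}\}\le(\theta m)^\rho e^{-nE_0}$. Summing over the $k$ terms in (4) and using Theorem 1 gives the upper bound on the error.

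For the lower bound we use the usual tilting argument (compare [9]). Fix $\eta$ and a maximizing $\rho$. Let $W(z|u)$ be the scalar channel density, let $G(z)=\frac12\sum_{u=\pm1}W(z|u)^{1/(1+\rho)}$, and put $\iota=\log(W^{1/(1+\rho)}/G)$. Let $Q$ be the law with density $e^{E_0-\rho\iota}$ relative to the true law of $(u,z)$. Then $I:=\mathbb E_Q\iota=\partial_\rho E_0$, and the uniform law on signs is $e^{-\iota}Q(\cdot|z)$.

Under $Q^{\otimes n}$, draw a rival word from the conditional law given $\boldsymbol z$. By exchangeability it outranks the true word with probability $1/2$. With probability at least $3/4$, the sums of $\iota$ for both words are $nI+O(\sqrt n)$.

Condition on the true word, its tie-breaking label and $\boldsymbol z$, and undo both changes of measure. On an event of probability at least $e^{-n(E_0-\rho I)-O(\sqrt n)}$, a uniform rival wins with conditional probability $\varpi\ge e^{-nI-O(\sqrt n)}$. Conditionally $N_{k\eta}$ is binomial, so the mean of $\min\{1,\theta N_{k\eta}\}$ is at least

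$$1-(1-\theta\varpi)^{m-1}\ge\tfrac12\min\{1,(m-1)\theta\varpi\}.$$

The exponent is therefore at most $E_0-\rho I+(I-R')_+$, which equals $E_0-\rho R'$ by the optimality of $\rho$. Finally, rounding $k\eta$ down to an integer only adds noise and changes $\theta$ by a bounded factor. ∎

## 5. CONCLUSIONS

At fixed SNR, the error exponent of classification from Gaussian projections is determined, for every finite set of unit-norm signals, by the rank of the true signal at the output of a matched filter. For equiprobable signals and $k\ll n$, it is also the best exponent of any nonadaptive sampler that does not know the orientation of the set. The formula is a reduction, and it is explicit whenever the white-noise problem can be solved. It does not resolve factors below $\exp(Ck^{3/4})$. We have not treated unknown amplitudes, the error of an individual matrix, or the best sampler when $k$ is proportional to $n$.

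## 6. PROOF OF THEOREM 1

As in [1], which follows Burnashev and Zigangirov [14], we track a potential function of the posterior. We first show how to exchange projections for white noise when the potential is Gallager's functional. We then cut an arbitrary posterior into pieces. On each piece, a smoothed error probability behaves either like Gallager's functional, of an order that depends on the piece, or like a sum of pairwise errors. This lets us make the exchange about $\sqrt k$ projections at a time.

### 6.1. Observations as operators

Put $\boldsymbol x_i=\sqrt S\boldsymbol f_i$ and $D=2\sqrt S$. We use only that $\|\boldsymbol x_i\|\le D/2$. After rescaling, a projection is $\langle\boldsymbol a,\boldsymbol x_T\rangle$ plus standard normal noise, with $\boldsymbol a\sim\mathcal N(0,\boldsymbol I_n)$. For $\Phi$ on $[0,\infty)^m$, homogeneous of degree one and bounded on the simplex, define

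$$\mathcal C\Phi(p)=\mathbb E_{\boldsymbol a}\int\Phi\big((p_i\varphi(y-\langle\boldsymbol a,\boldsymbol x_i\rangle))_i\big)\,dy,$$

$$\mathcal W_s\Phi(p)=\int\Phi\big((p_i\varphi(\boldsymbol z-\sqrt s\,\boldsymbol x_i))_i\big)\,d\boldsymbol z=\mathbb E\,\Phi\big((p_ie^{\sqrt s\langle\boldsymbol\xi,\boldsymbol x_i\rangle-s\|\boldsymbol x_i\|^2/2})_i\big).$$

If $p$ is a prior, these are the expected values of $\Phi$ at the posterior after one projection and after a white-noise observation.

The operators are linear and order preserving. They commute, satisfy $\mathcal W_s\mathcal W_t=\mathcal W_{s+t}$, and are unchanged by a common translation of the $\boldsymbol x_i$. They fix linear functions. For concave $\Phi$, Jensen's inequality shows that $\mathcal C\Phi\le\Phi$ and that $\mathcal W_s\Phi$ is nonincreasing in $s$.

### 6.2. Gallager's functional

For $0\le\rho\le1$ let $\beta=1/(1+\rho)$ and $U(p)=(\sum_ip_i^\beta)^{1/\beta}$. Put $\eta_0=1/(1+D^2)$.

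**Proposition 1** *For every $p\ne0$ and every integer $b\ge1$,*

$$\Big|\log\mathcal C^bU(p)-\max_{\eta>0}\big\{\log\mathcal W_{b\eta}U(p)-\rho bJ(\eta)\big\}\Big|\le C\sqrt b,$$

*uniformly in $\rho$. The maximum is attained in $[\eta_0,1]$.*

This has the form of the replica formula [10, 11, 12]. Adding one projection at a time through a conditional Gaussian approximation is an idea used by Reeves and Pfister [11]. Obtaining concentration from a second derivative at an extremum comes from Mourrat's Hamilton–Jacobi method [15]. The first identity in (5) below is a vector form of the $\alpha$-I-MMSE relation of [16].

*Proof.* For $\rho=0$ the function $U$ is linear and the claim is immediate, so let $\rho>0$. For a nonzero vector $q$, set $\mu_i=q_i^\beta/\sum_lq_l^\beta$ and $\boldsymbol v_i=\boldsymbol x_i-\sum_l\mu_l\boldsymbol x_l$. Define the following functions of $q$:

$$V=\sum_i\mu_i\|\boldsymbol v_i\|^2,\qquad V_1=\sum_i\mu_i(\|\boldsymbol v_i\|^2-V)^2,\qquad V_2=\sum_{i,l}\mu_i\mu_l\langle\boldsymbol v_i,\boldsymbol v_l\rangle^2.$$

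For $u\in[0,D^2]$, expanding the square gives

$$\Delta_u:=\sum_{i,l}\mu_i\mu_l\big(\tfrac12\|\boldsymbol x_i-\boldsymbol x_l\|^2-u\big)^2=(V-u)^2+\tfrac12V_1+V_2.$$

Write

$$g(j,s)=\log\mathcal C^j\mathcal W_sU(p),\qquad[X]_{j,s}=\frac{\mathcal C^j\mathcal W_s(UX)(p)}{\mathcal C^j\mathcal W_sU(p)}.$$

The bracket is an expectation with respect to a probability measure.

*Step 1: white noise.* We have $\partial_s\mathcal W_s=\mathcal W_s\mathcal L$. By translation invariance, $\mathcal L\Phi(q)$ is obtained by applying $\partial_s+\frac12\nabla_{\boldsymbol z}^2$ at $(s,\boldsymbol z)=(0,0)$ to

$$\Phi\big((q_ie^{\langle\boldsymbol z,\boldsymbol v_i\rangle-s\|\boldsymbol v_i\|^2/2})_i\big).$$

For $\Phi=U$ and $\Phi=UV$, all derivatives involved are bounded by multiples of $U$, which justifies differentiating under the integrals.

Let $\vartheta=(1-\beta)/2=\rho\beta/2$. At $(0,0)$ we have $\nabla U=0$, $\partial_sU=-UV/2$ and $\frac12\nabla^2U=\beta UV/2$. Also $\partial_sV=-\beta V_1/2$ and $\frac12\nabla^2V=\beta^2V_1/2-\beta^2V_2$. Therefore

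$$\mathcal LU=-\vartheta UV,\qquad\mathcal L(UV)=-U(\vartheta V^2+\beta\vartheta V_1+\beta^2V_2).$$

With $u=[V]_{j,s}$, and since $\beta\ge1/2$, it follows that

$$\partial_sg=-\vartheta u,\qquad\partial_s^2g=\big[\vartheta^2(V-u)^2+\beta\vartheta^2V_1+\beta^2\vartheta V_2\big]_{j,s}\ge\frac{\rho^2}{16}[\Delta_u]_{j,s}. \tag{5}$$

*Step 2: one projection.* Let $e_y(t)=e^{-\beta(y-t)^2/2}$, $e_i=e_y(\langle\boldsymbol a,\boldsymbol v_i\rangle)$ and $Z(y)=\sum_i\mu_ie_i\le1$. A projection replaces $U$ by $(2\pi)^{-1/2}UZ^{1+\rho}$ and $\mu_i$ by $\mu_ie_i/Z$. Since $Z^{\rho-1}\ge1$ and

$$\mathbb E\int e_ie_l\,dy=\sqrt{\pi/\beta}\,\big(1+\beta\|\boldsymbol x_i-\boldsymbol x_l\|^2/2\big)^{-1/2},$$

we have $\mathcal C(U\mu_i\mu_l)\ge cU\mu_i\mu_l$. Set $\Gamma=\mathcal CU/U$. Summing over $i,l$ and using the concavity of $U$ gives

$$c\le\Gamma\le1,\qquad[\Delta_u]_{j,s}\le C[\Delta_u]_{j+1,s}. \tag{6}$$

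We claim that

$$\big|\Gamma-(1+\beta u)^{-\rho/2}\big|\le C\rho\sqrt{\Delta_u}. \tag{7}$$

Let $h_d(t)=\mathbb E\,e_y^{(d)}(\sqrt t\,\zeta)$ with $\zeta$ standard normal, so that $h_d'=h_{d+2}/2$. For $d\le3$ and $t\le D^2$, the $L^2$ norm of $e_y^{(d)}(\sqrt t\,\zeta)$ is at most $\omega(y)=Ce^{-cy^2}$. Put

$$Z_0(y)=h_0(V)=(1+\beta V)^{-1/2}\exp\Big(-\frac{\beta y^2}{2(1+\beta V)}\Big).$$

For a centered Gaussian pair with fixed variances, the derivative of $\mathbb E[\phi(X)\phi(X')]$ in the covariance is $\mathbb E[\phi'(X)\phi'(X')]$. Taylor's formula at covariance zero thus gives

$$\mathbb E(e_i-Z_0)(e_l-Z_0)\le\big(h_0(\|\boldsymbol v_i\|^2)-Z_0\big)\big(h_0(\|\boldsymbol v_l\|^2)-Z_0\big)+\langle\boldsymbol v_i,\boldsymbol v_l\rangle h_1(\|\boldsymbol v_i\|^2)h_1(\|\boldsymbol v_l\|^2)+\tfrac12\omega^2\langle\boldsymbol v_i,\boldsymbol v_l\rangle^2.$$

Sum with weights $\mu_i\mu_l$. Because $\sum_i\mu_i\boldsymbol v_i=0$, the middle term sums to $\|\sum_i\mu_i(h_1(\|\boldsymbol v_i\|^2)-h_1(V))\boldsymbol v_i\|^2$. Both $h_0$ and $h_1$ are $\omega$-Lipschitz, so

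$$\mathbb E(Z-Z_0)^2\le C\omega^2(V_1+V_2).$$

On $(0,1]$, the derivative of $x^{1+\rho}-x$ has modulus at most $\rho(1+|\log x|)$. The average of $|\log x|$ between $Z_0$ and $Z$ is at most $1+|\log Z_0|\le C(1+y^2)$. Since $\int Z\,dy=\int Z_0\,dy$,

$$\Big|\mathbb E\int\big(Z^{1+\rho}-Z_0^{1+\rho}\big)dy\Big|\le C\rho\int(1+y^2)\,\mathbb E|Z-Z_0|\,dy\le C\rho\sqrt{V_1+V_2}.$$

Finally, $(2\pi)^{-1/2}\int Z_0^{1+\rho}dy=(1+\beta V)^{-\rho/2}$, which is $\rho$-Lipschitz in $V$. This proves (7).

Now $g(j+1,s)-g(j,s)=\log[\Gamma]_{j,s}$. For either choice of $j'\in\{j,j+1\}$, take $u=[V]_{j',s}$. Then (5)–(7) give

$$\Big|g(j+1,s)-g(j,s)+\frac\rho2\log(1+\beta u)\Big|\le C\rho\sqrt{[\Delta_u]_{j,s}}\le C\sqrt{\partial_s^2g(j',s)}. \tag{8}$$

*Step 3: the exchange.* For $0\le j<b$ and $t=b-j$, let $G_j(s)=g(j,s)-\rho tJ(s/t)$. This tends to $-\infty$ as $s\to0$ or $s\to\infty$. At a maximizer, (5) and the first and second order conditions give

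$$\frac st=\frac1{1+\beta[V]_{j,s}}\in[\eta_0,1],\qquad\partial_s^2g(j,s)\le\frac{\rho J''(s/t)}t\le\frac Ct. \tag{9}$$

For $t\ge2$,

$$G_{j+1}(s)-G_j(s)=g(j+1,s)-g(j,s)-\frac\rho2\int_{t-1}^t\log\frac s\tau\,d\tau.$$

By (8) and (9), this difference is $O(t^{-1/2})$ at a maximizer of $G_j$, and also at a maximizer of $G_{j+1}$. Hence $|\max G_{j+1}-\max G_j|\le C/\sqrt t$. By (5), (6) and (9), $\max G_{b-1}=g(b,0)+O(1)$. Summing over $j$ completes the proof. ∎

### 6.3. A smoothed error probability

Let $\ell=k^{3/4}$. Define $\psi$ by $\psi(0)=0$ and $\psi'(x)=\min\{1,(2-x/\ell)_+\}$. Then $\psi$ is concave, equals $x$ for $x\le\ell$, is constant for $x\ge2\ell$, and has a $1/\ell$-Lipschitz derivative.

For $L\ge0$ set $F_L(N)=e^{\psi(\log N-L)}$ and $F_L(0)=0$. For $\lambda\ge0$ and $t\ge1$,

$$\min\{1,e^{-L}N\}\le F_L(N)\le e^{2\ell}\min\{1,e^{-L}N\}, \tag{10}$$

$$e^{-\lambda}F_L\le F_{L+\lambda}\le F_L,\qquad F_L(tN)\le tF_L(N). \tag{11}$$

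Define

$$\Phi_L(p)=\sum_iF_L(i-1)\,p_{(i)},\qquad\Phi_L^+(p)=\sum_iF_L(i)\,p_{(i)}.$$

Each is a minimum, over orderings of the coordinates, of nondecreasing linear functions. So both are concave and nondecreasing in $p$. Moreover,

$$\mathcal W_s\Phi_L(\pi)=\mathbb EF_L(N_s),\qquad P_k\le\mathcal C^k\Phi_0(\pi)\le e^{2\ell}P_k. \tag{12}$$

We need a weak subadditivity. If $p\le q^0+\dots+q^K$ with all $q^j\ge0$, then

$$\Phi_L(p)\le(K+1)^2\Big(\Phi_L(q^0)+\sum_{j=1}^K\Phi_L^+(q^j)\Big). \tag{13}$$

To see this, for $i\ge2$ let $d=\lceil(i-1)/(K+1)\rceil$. At most $d+K(d-1)<i$ coordinates of $p$ exceed $q^0_{(d+1)}+\sum_{j\ge1}q^j_{(d)}$, so this sum bounds $p_{(i)}$. Also $F_L(i-1)\le(K+1)F_L(d)$, and each $d$ arises from $K+1$ values of $i$.

Let $\Pi(p)=\sum_{i<l}\min\{p_i,p_l\}$. Fix $C_0=C_0(D)$ so that, for $b\ge1$ and for $\mathcal T=\mathcal C^b$ or $\mathcal T=\mathcal W_s$ with $s\le b$,

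$$\mathcal TU\ge e^{-C_0b}U,\qquad\mathcal T\|\cdot\|\le e^{C_0b}\|\cdot\|,\qquad\mathcal W_b\Pi\ge e^{-C_0b}\Pi. \tag{14}$$

The first bound follows from (5) and (6). The second follows by moving the expectation inside the square root, using

$$\mathbb E\varphi(y-\langle\boldsymbol a,\boldsymbol x_i\rangle)^2\le Ce^{-cy^2},\qquad\mathbb Ee^{2\sqrt s\langle\boldsymbol\xi,\boldsymbol x_i\rangle-s\|\boldsymbol x_i\|^2}=e^{s\|\boldsymbol x_i\|^2}.$$

The third holds because the minimum of two unit Gaussian densities, with means at most $D\sqrt b$ apart, has integral at least $e^{-Cb}$.

Fix $\eta_*\in(0,\eta_0]$ with $J(\eta_*)\ge C_0$.

### 6.4. Replacing a block of projections

Write $X\lesssim Y$ for $X\le\exp(Ck^{1/4})\,Y$.

**Proposition 2** *Let $k\ge C$, $1\le b\le\sqrt k$ and $L\ge0$. At every $p\ge0$,*

$$\mathcal W_{b\eta}\Phi_{L+bJ(\eta)}\lesssim\mathcal C^b\Phi_L\qquad\text{for all }\eta\in(0,1], \tag{15}$$

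$$\mathcal C^b\Phi_L\lesssim\sup_{\eta_*\le\eta\le1}\mathcal W_{b\eta}\Phi_{L+bJ(\eta)}. \tag{16}$$

*Proof.* Relabel so that $p_1\ge p_2\ge\cdots$. Let $r_j=2^{j-1}\lfloor e^{L+\ell}\rfloor$, and let $K=O(\ell)$ be the first index with $r_K\ge e^{L+2\ell}$. The *head* $q^0$ is the restriction of $p$ to its first $r_1$ coordinates. The *flat pieces* are

$$q^j_i=\min\{p_i,p_{r_j}\}\mathbf 1\{i\le2r_j\}\quad(1\le j<K),\qquad q^K_i=\min\{p_i,p_{r_K}\}.$$

Each piece is at most $p$, and their sum is at least $p$. Both facts survive multiplication by likelihoods. By (13) and monotonicity, it suffices to prove (15) and (16) at each nonzero piece, with $\Phi^+$ on the left side for the flat pieces.

*The head.* On vectors supported in the first $r_1$ coordinates, $\Phi_{L+\lambda}=e^{-L-\lambda}\Pi$ for every $\lambda\ge0$. The contribution of a pair to $\mathcal C^b\Pi$ depends on the projections only through the projected distance of that pair. Hence

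$$\mathcal C^b\Pi=\mathbb E\,\mathcal W_\tau\Pi,\qquad\tau\sim\chi_b^2.$$

Rescaling the chi-square density gives $\Pr(\tau\le b\eta)=\eta^{b/2}\mathbb E[e^{(1-\eta)\tau/2};\tau\le b]$. Since $\Pr(b-\sqrt b\le\tau\le b)\ge c$, we obtain

$$ce^{-bJ(\eta)-\sqrt b/2}\le\Pr(\tau\le b\eta)\le e^{-bJ(\eta)},\qquad0<\eta\le1.$$

As $\mathcal W_s\Pi$ is nonincreasing in $s$, the lower bound gives (15).

For (16), the events $\tau>b$ and $\tau<b\eta_*$ each contribute at most $\mathcal W_b\Pi$, the latter by (14) and the choice of $\eta_*$. Split $[b\eta_*,b]$ into at most $b$ intervals of length at most one. An interval with left endpoint $b\eta$ contributes at most $Ce^{-bJ(\eta)}\mathcal W_{b\eta}\Pi$. This proves (16) for the head.

*A flat piece.* Let $q=q^j$ and $r=r_j$. Use the functional $U$ of order $\rho=\psi'(\log r-L)$, and put $\kappa=F_L(r)r^{-\rho}$. Either $q$ has at most $2r$ nonzero entries, or $\rho=0$. Since $\|q\|_\infty\le\|q\|_1/r$,

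$$\|q\|\le r^{-1/2}\|q\|_1,\qquad U(q)\ge r^\rho\|q\|_1. \tag{17}$$

Comparing $\psi$ with its tangent at $\log r-L$ gives

$$e^{-(\log(i/r)-\lambda)^2/(2\ell)}\le\frac{F_{L+\lambda}(i)}{\kappa e^{-\rho\lambda}i^\rho}\le1. \tag{18}$$

The next two estimates adapt Arıkan's guessing inequalities [17]. For any vector $\tilde q\ge0$ we have $i\tilde q_{(i)}^\beta\le U(\tilde q)^\beta$. Raising this to the power $\rho$, multiplying by $\tilde q_{(i)}^\beta$ and summing gives $\sum_ii^\rho\tilde q_{(i)}\le U(\tilde q)$. So (18) implies

$$\Phi_{L+\lambda}^+\le\kappa e^{-\rho\lambda}U\qquad\text{for all }\lambda\ge0. \tag{19}$$

Conversely, for $\mathcal T$ as in (14), we claim that

$$\kappa e^{-\rho\lambda}\,\mathcal TU(q)\lesssim\mathcal T\Phi_{L+\lambda}(q)\qquad\text{for }0\le\lambda\le bJ(\eta_*). \tag{20}$$

Let $t=4C_0b+4$ and $\nu=\lceil re^{-t}\rceil$. For large $k$ we have $r\ge\lfloor e^\ell\rfloor\ge e^t$, so $\nu\le2re^{-t}$. Let $\tilde q$ have the same support as $q$. Apply Hölder's inequality separately to its $\nu$ largest entries and to the rest, using $\sum_{\nu\le i<2r}1/i\le t+2$. This gives

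$$U(\tilde q)\le2\nu^{\rho+1/2}\|\tilde q\|+2(t+2)\sum_{i>\nu}(i-1)^\rho\,\tilde q_{(i)}. \tag{21}$$

When $\rho=0$, this needs no restriction on the support.

Apply $\mathcal T$ to (21) and evaluate at $q$. By (14) and (17), the first term contributes at most

$$2(\nu/r)^{1/2}e^{2C_0b}\,\mathcal TU(q)\le\tfrac12\mathcal TU(q),$$

so it can be absorbed on the left. In the second term, (18) gives

$$\kappa e^{-\rho\lambda}(i-1)^\rho\le e^{(t+\lambda)^2/(2\ell)}F_{L+\lambda}(i-1)\qquad\text{for }\nu<i\le2r.$$

If $\rho=0$, this extends to all $i>\nu$ by monotonicity. Since $(t+\lambda)^2/\ell\le Ck^{1/4}$, (20) follows.

Now (19), Proposition 1 and (20), in that order, give for every $\eta\in(0,1]$

$$\mathcal W_{b\eta}\Phi^+_{L+bJ(\eta)}(q)\le\kappa e^{-\rho bJ(\eta)}\mathcal W_{b\eta}U(q)\lesssim\kappa\,\mathcal C^bU(q)\lesssim\mathcal C^b\Phi_L(q).$$

At a maximizer $\eta\in[\eta_0,1]$ of Proposition 1, they also give

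$$\mathcal C^b\Phi_L^+(q)\le\kappa\,\mathcal C^bU(q)\lesssim\kappa e^{-\rho bJ(\eta)}\mathcal W_{b\eta}U(q)\lesssim\mathcal W_{b\eta}\Phi_{L+bJ(\eta)}(q).$$

These are the two required bounds. ∎

### 6.5. Completing the proof

Write $k=b_1+\dots+b_B$ with $1\le b_j\le\sqrt k$ and $B\le3\sqrt k$. The operators commute and preserve order, so Proposition 2 can be applied to one block after another.

Using (15) with $\eta=s/k$ in every block gives

$$\mathcal W_s\Phi_{kJ(s/k)}\le e^{Ck^{3/4}}\mathcal C^k\Phi_0.$$

With (10) and (12), this is the lower bound on $P_k$.

For the upper bound, round $\eta$ in (16) down to a multiple of $1/k$. This can only increase $\mathcal W_{b\eta}\Phi$, and it changes $bJ(\eta)$ by $O(1)$. By (11), the supremum in (16) may therefore be replaced by a sum over the multiples of $1/k$ in $[\eta_*/2,1]$. Iterating,

$$\mathcal C^k\Phi_0\le e^{Ck^{3/4}}\sum_{\eta_1,\dots,\eta_B}\mathcal W_{\sum_jb_j\eta_j}\Phi_{\sum_jb_jJ(\eta_j)}.$$

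In each term put $s=\lfloor\sum_jb_j\eta_j\rfloor$, which lies in $[k\eta_*/4,k]$. Convexity of $J$ gives $\sum_jb_jJ(\eta_j)\ge kJ(s/k)-C$. By (10)–(12), the value of the term at $\pi$ is at most $e^{C+2\ell}M_k$. There are at most $k^{3\sqrt k}$ terms, and the theorem follows. ∎

## 7. PROOF OF THEOREM 2

The Gaussian matrix is a sampler whose error does not depend on $\boldsymbol O$, so the upper bound follows from Theorem 1.

For the lower bound, replace the supremum by an average over a Haar-distributed $\boldsymbol O$. By Markov's inequality, $\|\boldsymbol B\|_F^2\le k+1$ with probability at least $1/(k+1)$. It therefore suffices to treat a fixed $\boldsymbol B$ with this property. Fix $0<\varepsilon\le1/10$ and let $k\ge1/\varepsilon$.

*Reduction to independent rows.* Let $\lambda_1\ge\dots\ge\lambda_k$ be the squared singular values of $\boldsymbol B$, each increased by $\varepsilon$, and let $\boldsymbol\Lambda=\mathrm{diag}(\lambda_j)$. The increase can only lower the optimal error. The resulting experiment is equivalent to observing $\sqrt n\,\boldsymbol\Lambda^{1/2}\boldsymbol\Theta\boldsymbol x_T$ in standard noise, where $\boldsymbol\Theta$ has uniformly random orthonormal rows.

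Generate $\boldsymbol\Theta$ by Gram–Schmidt from a standard Gaussian matrix $\boldsymbol G=\sqrt n\,\boldsymbol H\boldsymbol\Theta$. Here $\boldsymbol H$ is lower triangular with independent entries, $nH_{jj}^2\sim\chi^2_{n-j+1}$, and $H_{jl}\sim\mathcal N(0,1/n)$ for $l<j$. Put

$$\boldsymbol E=\boldsymbol\Lambda^{1/2}\boldsymbol H\boldsymbol\Lambda^{-1/2}-\boldsymbol I.$$

Because the $\lambda_j$ are ordered, the entries of $\boldsymbol E$ below the diagonal still have variance at most $1/n$. A union bound over $1/4$-nets shows that this part has norm above $\varepsilon/2$ with probability at most $2\cdot9^{2k}e^{-n\varepsilon^2/32}$. Chi-square concentration handles the diagonal. Thus $\Pr(\|\boldsymbol E\|>\varepsilon)\le e^{-c\varepsilon^2n}$ once $n\ge Ck/\varepsilon^2$.

When $\|\boldsymbol E\|\le\varepsilon$, the matrix $\sqrt n\,\boldsymbol\Lambda^{1/2}\boldsymbol\Theta$ is the contraction $(1-\varepsilon)(\boldsymbol I+\boldsymbol E)^{-1}$ times $(1-\varepsilon)^{-1}\boldsymbol\Lambda^{1/2}\boldsymbol G$. An observation through the first matrix can then be simulated from one through the second, by applying the contraction and adding independent noise.

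Let $\gamma_j$ be $\lambda_j/(1-\varepsilon)^2$ rounded up to a multiple of $\varepsilon$, so that $\sum_j\gamma_j\le(1+7\varepsilon)k$. The Haar-averaged error is at least $P'-e^{-c\varepsilon^2n}$, where

$$P'=\mathcal C_{\gamma_1}\cdots\mathcal C_{\gamma_k}\Phi^{err}(\pi),\qquad\Phi^{err}(p)=\sum_{i\ge2}p_{(i)},$$

and $\mathcal C_\gamma$ is the operator $\mathcal C$ for the points $\sqrt\gamma\,\boldsymbol x_i$.

*Rows of large gain.* For any disjoint pairing of the coordinates, $\Phi^{err}$ is at least the sum of the pairwise minima. Pairing consecutive entries of the sorted vector $p$ makes that sum at least $\Phi^{err}(p)/2$.

A row of gain $\gamma\ge1$ multiplies the expected minimum of a pair by at least $c/\sqrt\gamma$. Indeed, the two projected means lie within distance one with probability at least $c/\sqrt\gamma$. Choose $\bar\gamma\ge1$, depending on $\varepsilon$ and $D$, so that this factor is at least $e^{-\varepsilon\gamma}$ for $\gamma>\bar\gamma$. Then

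$$\Big(\prod_{j:\gamma_j>\bar\gamma}\mathcal C_{\gamma_j}\Big)\Phi^{err}\ge\tfrac12e^{-2\varepsilon k}\Phi^{err}\ge\tfrac12e^{-2\varepsilon k-2\ell}\Phi_0.$$

*The remaining rows.* Their gains take at most $\bar\gamma/\varepsilon$ values. Group them into $O_\varepsilon(\sqrt k)$ blocks of at most $\sqrt k$ rows of equal gain. Let $s$ attain the maximum in (4), and put $\eta=s/((1+7\varepsilon)k)$. Apply (15) with this $\eta$ to each block, using the points $\sqrt\gamma\,\boldsymbol x_i$, whose norms are at most $\sqrt{\bar\gamma}D/2$.

The accumulated white-noise gain is at most $\eta\sum_j\gamma_j\le s$. The accumulated value of $L$ is at most $kJ(\eta)\le kJ(s/k)+4\varepsilon k$. By (10)–(12),

$$P'\ge\exp\big(-6\varepsilon k-C_\varepsilon k^{3/4}\big)M_k.$$

For a uniform prior, comparison with a single rival gives $M_k\ge\Pr(N_k\ge1)\ge e^{-Ck}$. Hence $e^{-c\varepsilon^2n}\le P'/2$ when $k$ and $n/k$ are large enough. Taking $\varepsilon<\epsilon/7$ completes the proof. ∎

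## 8. REFERENCES

[1] J. Haupt, R. Castro, R. Nowak, G. Fudge, and A. Yeh, "Compressive sampling for signal classification," in *Proc. Asilomar Conf. on Signals, Systems, and Computers*, 2006.

[2] M. Davenport, P. Boufounos, M. Wakin, and R. Baraniuk, "Signal processing with compressive measurements," *IEEE J. Selected Topics in Signal Processing*, vol. 4, no. 2, 2010.

[3] H. Reboredo, F. Renna, R. Calderbank, and M. Rodrigues, "Bounds on the number of measurements for reliable compressive classification," arXiv:1607.02801, 2016.

[4] A. Bandeira, D. Mixon, and B. Recht, "Compressive classification and the rare eclipse problem," arXiv:1404.3203, 2014.

[5] C. Aksoylar, G. Atia, and V. Saligrama, "Sparse signal processing with linear and nonlinear observations: A unified Shannon-theoretic approach," arXiv:1304.0682, 2013.

[6] J. Pan, Y. Li, V. Y. F. Tan, and Y. C. Eldar, "On the error exponent of approximate sufficient statistics for M-ary hypothesis testing," arXiv:2008.07693, 2020.

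[7] A. Karadimitrakis, A. Moustakas, and R. Couillet, "Gallager bound for MIMO channels: Large-N asymptotics," arXiv:1711.08632, 2017.

[8] R. G. Gallager, *Information Theory and Reliable Communication*, Wiley, 1968.

[9] R. G. Gallager, "The random coding bound is tight for the average code," *IEEE Trans. on Information Theory*, vol. 19, no. 2, 1973.

[10] D. Guo and S. Verdú, "Randomly spread CDMA: Asymptotics via statistical physics," *IEEE Trans. on Information Theory*, vol. 51, no. 6, 2005.

[11] G. Reeves and H. D. Pfister, "The replica-symmetric prediction for compressed sensing with Gaussian matrices is exact," arXiv:1607.02524, 2016.

[12] J. Barbier, M. Dia, N. Macris, and F. Krzakala, "The mutual information in random linear estimation," arXiv:1607.02335, 2016.

[13] G. Reeves, "Additivity of information in multilayer networks via additive Gaussian noise transforms," arXiv:1710.04580, 2017.

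[14] M. V. Burnashev and K. Sh. Zigangirov, "An interval estimation problem for controlled observations," *Problems of Information Transmission*, vol. 10, pp. 223–231, 1974.

[15] J.-C. Mourrat, "Nonconvex interactions in mean-field spin glass models," *Probability and Mathematical Physics*, vol. 2, no. 2, 2021.

[16] M. Milanian, A. Dytso, and M. Cardone, "α-mutual information for the Gaussian noise channel," arXiv:2604.10922, 2026.

[17] E. Arıkan, "An inequality on guessing and its application to sequential decoding," *IEEE Trans. on Information Theory*, vol. 42, no. 1, 1996.
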